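# The Trade-off between Time and Approximation Ratio in Column Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to approximate the best choice of $k$ columns of a matrix $A$, or of $k$ columns and $k$ rows, in the Frobenius norm. Volume sampling gives the ratios $\sqrt{k+1}$ and $k+1$ in polynomial time. We show that the ratios $\sqrt{k+1-t}$ and $k+1-t$ can be reached in time $|A|^{O(t)}$, where $|A|$ is the input length. Our main result is a nearly matching lower bound. Assume that 3SAT with $N$ clauses has no $2^{O(N^\alpha)}$-time algorithm for any $\alpha<1$. Then neither ratio can be reached in time $|A|^{O(t^{1-\epsilon})}$, for any $\epsilon>0$ and any efficiently computable, moderately growing $t=t(k)$ between $(\log k)^{\Omega(1)}$ and $k$. We also show that, unless FPT = W[1], no fixed-parameter algorithm has a computable ratio $o(\sqrt k)$ for the first problem or $o(k)$ for the second.

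*Keywords:* Matrices; Subset selection; Hardness of approximation; Parameterized complexity

## 1. Introduction

A few well chosen columns of a matrix can serve as a summary of all of it. We ask how much computation is needed to choose them nearly optimally. We consider the two problems studied by Çivril [7], the second with equally many columns and rows. Inputs are rational, and $|A|$ denotes the bit length of $A$.

**Problem:** Column Subset Selection (CSSP-F)
**Instance:** $A\in\mathbb Q^{m\times n}$ and an integer $1\le k\le n$.
**Output:** A matrix $C$ of $k$ columns of $A$ minimizing $\|A-CC^+A\|_F$.

**Problem:** Column–Row Subset Selection (CRSSP-F)
**Instance:** $A\in\mathbb Q^{m\times n}$ and an integer $1\le k\le\min(m,n)$.
**Output:** Matrices $C$ of $k$ columns and $R$ of $k$ rows of $A$ minimizing $\|A-CW^+R\|_F$, where $W$ is their intersection.

An algorithm has *ratio* $\rho$ if its error is at most $\rho$ times that of the best selection. The main theorem of [7] excludes a PTAS for column and column–row selection under the Unique Games Conjecture. In the other direction, polynomial-time algorithms have ratios $\sqrt{k+1}$ for CSSP-F [9] and $k+1$ for CRSSP-F [8]. We determine, conditionally and up to a factor $t^{o(1)}$ in the exponent, the cost of replacing $k+1$ by $k+1-t$ in these guarantees.

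Our assumption is the *Weak Exponential Time Hypothesis* (Weak ETH): for no $\alpha<1$ can 3SAT with $N$ clauses be solved in time $2^{O(N^\alpha)}$. Call an integer function $t(k)$ *admissible* if it is computable in time polynomial in $k$ and, for some $\delta>0$ and all large $k$,
$$(\log k)^\delta\le t(k)\le k,\qquad t(2k)\le t(k)^2 .$$

**Theorem 1.1.**

(a) *For all $1\le t\le k$, CSSP-F can be approximated with ratio $\sqrt{k+1-t}$ in time $n^t|A|^{O(1)}$, and CRSSP-F with ratio $k+1-t$ in time $(mn)^{4t}|A|^{O(1)}$.*

(b) *Assume Weak ETH. Let $t=t(k)$ be admissible and let $0<\epsilon\le1$. No algorithm running in time $|A|^{O(t^{1-\epsilon})}$ achieves, for all large $k$, ratio $\sqrt{k+1-t}$ for CSSP-F or ratio $k+1-t$ for CRSSP-F.*

Two cases show the range of (b). Fix $0<\delta<1$ and assume Weak ETH. Taking $t=\lceil(\log k)^\delta\rceil$ shows that CSSP-F has no polynomial-time algorithm of ratio $\sqrt{k-(\log k)^\delta}$. Taking $t=\lceil\delta k\rceil$ shows that ratio $(1-\delta)\sqrt k$ already requires time $|A|^{k^{1-o(1)}}$, which is nearly the cost of trying all subsets.

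Our second theorem allows the running time to depend arbitrarily on $k$.

**Theorem 1.2.** *Let $\rho:\mathbb N\to\mathbb Q_{\ge1}$ be computable, with $\liminf\rho(k)/k=0$. Approximating CSSP-F with ratio $\sqrt{\rho(k)}$, or CRSSP-F with ratio $\rho(k)$, is W[1]-hard with parameter $k$. For constant $\rho$ it is also NP-hard.*

The last assertion contains the conclusion of [7], assuming only P ≠ NP. All the lower bounds hold for matrices with $k+1$ rows in the case of CSSP-F, and for positive semidefinite matrices of rank $k+1$ in the case of CRSSP-F.

The algorithm behind Theorem 1.1(a) shows what a proof of (b) must overcome. Given *any* $t$ columns of an optimal solution, volume sampling completes them with ratio $\sqrt{k+1-t}$. In a reduction, therefore, any $t$ of the $k$ intended columns must already certify that the instance is a YES instance, although $t$ may be far smaller than $\log k$. Reductions in which a column records the label of one vertex, as in [7], lack this property.

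We instead encode a whole assignment as one integer by Chinese remaindering, and let each column record a linear form in the digits of that integer. A separate geometric construction then forces every good selection to contain $t$ consistent columns.

## 2. Related work

Shitov [23] proved that CSSP-F is NP-complete. His theorem and that of [7] are the complexity results for this objective recorded by Ipsen and Saibaba [17], who treat many other selection criteria. A proof of the Unique Games Conjecture has since been announced [21]. It would remove the assumption from [7] without enlarging the gap. Under partition constraints, column selection is hard to approximate within any factor [4]. Parameterized lower bounds for determinant maximization were given by Ohsaka [20].

The factor $\sqrt{k+1}$ relative to the truncated SVD is due to Deshpande, Rademacher, Vempala and Wang [10], who also showed that it is tight. The simplex in Section 4.2 is a variant of their tight example. Such an example does not by itself limit the ratio relative to the best *subset*. Deshpande and Rademacher [9] gave a deterministic algorithm, and Guruswami and Sinop [16] treated selections with additional columns. For columns and rows, the factor $k+1$ is due to Zamarashkin and Osinsky [24] and was derandomized by Cortinovis and Kressner [8]. Theorem 1.1(a) combines these methods with the standard device of partial enumeration.

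Our intermediate problem is a form of Maximum Feasible Subsystem [2], whose exact version is W[1]-hard in the dimension [14]. Its hardness proofs use several known ideas:

- large pseudorandom sets of clauses [6,18];
- universal hashing [5] and Chinese remainder codes [15];
- the encoding of cliques by sums [1,12].

We also use the rank-preserving matrices of Gabizon and Raz [13]. We assume neither ETH nor Gap-ETH. See [19] for hypotheses of the weaker kind used here as replacements for ETH.

## 3. Preliminaries and notation

Logarithms are binary, $[k]=\{1,\dots,k\}$, and algorithms are deterministic. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We write $\operatorname{tail}_p(A)=\sum_{i>p}\sigma_i(A)^2$. Every matrix of rank at most $p$ has squared Frobenius distance at least $\operatorname{tail}_p(A)$ from $A$, and spectral distance at least $\sigma_{p+1}(A)$. The sum $e_p(A)$ of the squared $p\times p$ minors equals the $p$th elementary symmetric polynomial in the $\sigma_i(A)^2$.

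**Fact 3.1.** *A nonzero integer polynomial does not vanish at an integer $\theta$ exceeding the absolute values of all its coefficients.*

Indeed, $\theta$ would have to divide the lowest nonzero coefficient. We also use two published results.

**Theorem 3.2** ([9]). *Given $A$ and $k$, one can select in polynomial time $k$ columns $C$ with $\|A-CC^+A\|_F^2\le(k+1)\operatorname{tail}_k(A)$.*

**Theorem 3.3** (Nearly linear PCPs [3,11], with bounded occurrences by [22]). *There are a rational $\epsilon_0\in(0,1)$, an integer $b$, and a polynomial-time map with the following properties. It sends a 3CNF formula with $N_0$ clauses to one with $N\le N_0(\log N_0)^{O(1)}$ clauses, in which each variable occurs in at most $b$ clauses. Satisfiable formulas have satisfiable images. If the input is unsatisfiable, every assignment violates at least $\epsilon_0N$ clauses of the image.*

## 4. Hardness of the subset selection problems

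### 4.1. The List Agreement problem

**Definition 4.1.** Let $2\le t\le k$. A *$(k,t)$-instance of List Agreement* consists of a matrix $G\in\mathbb Z^{k\times D}$ with $D<t$ and rows $g_1,\dots,g_k$, together with explicit finite lists $Y_1,\dots,Y_k\subset\mathbb Z$. Its *value* is
$$\max_{x\in\mathbb R^D}\ |\{j: g_j\cdot x\in Y_j\}|.$$
It is a YES instance if its value is $k$, and a NO instance if its value is less than $t$.

In this section $G_J$ denotes the rows of $G$ indexed by $J$. The point of the next proposition is that $k$ may be exponentially larger than $t$.

**Proposition 4.2.** *There is a constant $t_0$ with the following property. Let $\varphi$ be a formula with $N$ clauses produced by Theorem 3.3. Suppose $t_0\le t\le k$ and $(2t\ell)^3\le N$, where $\ell=\lceil\log k\rceil$. In time $2^{O(N\log N/t)}$ one can construct a $(k,t)$-instance that is a YES instance if $\varphi$ is satisfiable, and a NO instance otherwise. The implied constant is absolute.*

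**Proof.** Put $w=\lceil8/\epsilon_0\rceil$ and $D=\lfloor\epsilon_0t/(51bw)\rfloor$. Take $t_0$ large enough that $t\ge2w$, that $D\ge1$, and that $(N,N^2]$ contains at least $3N$ primes.

*Sets of clauses.* We first construct sets $S_1,\dots,S_k$ of clauses such that
$$|S_j|\le 4wN/t,\qquad \Big|\bigcup_{j\in J}S_j\Big|\ge(1-\epsilon_0/2)N\quad\text{whenever }|J|=t. \tag{1}$$
Choose a prime $Q\in[t\ell,2t\ell]$ and a set $T\subseteq\mathbb F_Q$ of size $2w\ell$. Its density $\mu$ lies in $[w/t,2w/t]$. Label the clauses by elements of $\mathbb F_Q^3$ as evenly as possible. Since $Q^3\le N$, each label is used at least once and at most $2N/Q^3$ times.

Let $f_j\in\mathbb F_Q[X]$ be the polynomial of degree less than $\ell$ whose coefficients are the binary digits of $j-1$. Put a clause with label $(\alpha,\beta,\beta')$ in $S_j$ if
$$\beta f_j(\alpha)+\beta'\in T .$$
For a uniformly random label this event has probability $\mu$, even conditionally on $\alpha$. This gives the first part of (1).

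The events for $j\ne j'$ are independent conditionally on $\alpha$, unless $f_j(\alpha)=f_{j'}(\alpha)$. That exception has probability at most $\ell/Q\le1/t$, so their covariance is at most $\mu/t$. For $|J|=t$, the number of events with $j\in J$ that occur thus has mean $t\mu$ and variance at most $2t\mu$. By Chebyshev's inequality it is zero with probability at most $2/(t\mu)\le\epsilon_0/4$. Passing from labels to clauses loses a factor of at most two, which proves (1).

*The instance.* Give each of the at most $3N$ variables $v$ its own prime $p_v\in(N,N^2]$. Let $P_j$ be the product of the primes of the variables occurring in $S_j$. By (1),
$$P_j\le N^{24wN/t}.$$
Put $B=N^{\lceil6N/D\rceil}$, so that $B^D\ge\prod_vp_v$, and define
$$g_j=(B^0\bmod P_j,\ B^1\bmod P_j,\ \dots,\ B^{D-1}\bmod P_j).$$
Let $Y_j$ consist of the integers $0\le y<DBP_j$ whose residues modulo the primes $p_v\mid P_j$ lie in $\{0,1\}$ and, read as truth values, satisfy all clauses in $S_j$. Since $D=\Theta(t)$ and $k\le2^{N/t}$, the construction takes the stated time.

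*YES case.* Given a satisfying assignment, choose an integer $0\le Z<B^D$ whose residue modulo each $p_v$ is the value of $v$. Let $x=(x_0,\dots,x_{D-1})$ be its digits in base $B$. Then $0\le g_j\cdot x<DBP_j$ and $g_j\cdot x\equiv Z\pmod{P_j}$. Hence $g_j\cdot x\in Y_j$ for every $j$.

*NO case.* Suppose that $|J|=t$ and that the system $g_j\cdot x=y_j$ ($j\in J$) has a real solution, where $y_j\in Y_j$. By Cramer's rule it has a solution $x'/\Delta$, with $x'$ integral and $\Delta$ a nonzero minor of $G_J$. We have
$$|\Delta|\le\big(D\max_jP_j\big)^D\le N^{25wDN/t}.$$
Call $v$ *bad* if $p_v\mid\Delta$. Since $p_v>N$, there are at most $25wDN/t$ bad variables. They occur in fewer than $\epsilon_0N/2$ clauses.

If $j\in J$ and $p_v\mid P_j$, then
$$\Delta y_j=g_j\cdot x'\equiv\sum_iB^ix_i'\pmod{p_v}.$$
The right side does not depend on $j$. So if $v$ is not bad, all these $y_j$ give $v$ the same truth value. Use these values, and set the remaining variables arbitrarily. Every clause in $\bigcup_{j\in J}S_j$ without a bad variable is satisfied. By (1), fewer than $\epsilon_0N$ clauses are violated, so $\varphi$ is satisfiable by Theorem 3.3. □

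For Theorem 1.2 a simpler construction suffices.

**Proposition 4.3.** *Let $h\ge2$, $\kappa=h+\binom h2$, $k\ge\kappa$ and $t=k+1-\lfloor k/\kappa\rfloor$. From a graph $\Gamma$ one can construct, in time polynomial in $k$ and the size of $\Gamma$, a $(k,t)$-instance that is a YES instance if $\Gamma$ has an $h$-clique, and a NO instance otherwise.*

**Proof.** Number the vertices $1,\dots,M$, where we may assume $M\ge2$. Assign distinct powers $\pi_{ij}$ of $M$ to the ordered pairs of distinct $i,j\in[h]$. Form the $\kappa$ lists
$$\Big\{v\sum_{j\ne i}\pi_{ij}:v\in[M]\Big\}\quad(i\in[h]),\qquad\{-u\pi_{ij}-v\pi_{ji}:u,v\text{ adjacent}\}\quad(i<j).$$
In a sum of one element from each list, the coefficient of $\pi_{ij}$ is a difference of two vertex numbers. By Fact 3.1 the sum is zero exactly when all these differences vanish. Thus a zero sum exists exactly when $\Gamma$ has an $h$-clique.

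Pair the lists with the forms $x_1,\dots,x_{\kappa-1},-(x_1+\dots+x_{\kappa-1})$. Create $k$ rows by repeating each pair at least $\lfloor k/\kappa\rfloor$ times. Here $D=\kappa-1<t$. A zero sum gives value $k$. Otherwise every $x$ fails all copies of some pair, so the value is less than $t$. □

### 4.2. The reduction

Fix a $(k,t)$-instance and put $q=k+1-t\ge1$. If a list is empty, the instance is not a YES instance, and we replace it by the NO instance $g_j=1$, $Y_j=\{j\}$. So we may assume all lists are nonempty. We will prove the following.

**Proposition 4.4.** *In polynomial time one can construct a rational matrix $A$ with $k+1$ rows and rank $k+1$ such that, with $K=A^TA$:*

1. *For a YES instance, the squared optimum of CSSP-F on $(A,k)$ and the optimum of CRSSP-F on $(K,k)$ are at most $q+2$.*
2. *For a NO instance, both quantities exceed $q(q+2)$.*

We first raise the number of unknowns to exactly $t-1$.

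**Lemma 4.5.** *In polynomial time one can find a nonsingular $H\in\mathbb Z^{k\times k}$ such that replacing $G$ by the first $t-1$ columns of $H$ preserves both YES and NO instances.*

**Proof.** Delete redundant columns of $G$, so that its $D$ columns are independent. Let $L_0\ge1$ bound the absolute values of all numbers in the instance, and put $\theta=k!L_0^k+1$. Let $V^{(e)}(X)$ be the $k\times e$ matrix with entry $X^{ij}$ in row $j$ and column $i$.

We claim the following. Suppose that an integer matrix $F$ has rows indexed by $J\subseteq[k]$, has exactly $|J|-e$ columns, which are independent, and has entries bounded by $L_0$ in absolute value. Then $[F\mid V^{(e)}(\theta)_J]$ is nonsingular.

The argument is that of [13]. Choose a basis of the left kernel of $F$ as the rows of a matrix $E$, so that the polynomials $p_a(X)=\sum_{j\in J}E_{aj}X^j$ have degrees $d_1<\dots<d_e$. The entries of $EV^{(e)}(X)_J$ are $p_a(X^i)$. By the rearrangement inequality, the diagonal term in its determinant has larger degree than every other term. Hence this matrix is nonsingular over $\mathbb Q(X)$, and so is $[F\mid V^{(e)}(X)_J]$. The determinant of the latter has integer coefficients bounded by $k!L_0^k$, so Fact 3.1 proves the claim.

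Set $H=[G\mid V^{(k-D)}(\theta)]$. It is nonsingular by the claim, and YES instances are clearly preserved.

For a NO instance, take $|J|=t$ and $y\in\prod_{j\in J}Y_j$. Let $F_0$ be a maximal independent set of columns of $G_J$, say $D'\le D$ of them. The vector $y$ is outside their span. Apply the claim to $[F_0\mid y]$, with $e=t-1-D'\ge t-1-D$. It shows that $y$ remains outside the span after the $t-1-D$ new columns are added. □

From now on $G$ denotes the first $t-1$ columns of $H$. Write the $j$th row of $H$ as $(g_j,h_j)\in\mathbb Z^{t-1}\times\mathbb Z^q$.

#### 4.2.1. The reduction for CSSP-F

Let $L$ be the largest absolute value of an entry of $H$ or a list element. Put
$$n_0=\sum_j|Y_j|,\qquad \eta=\frac1{4k^3\,k!\,L^{k+1}},\qquad\gamma=\frac\eta{n_0}.$$
We specify the columns of a matrix $A_0$ by their inner products with a vector $\nu=(u,z,\tau)\in\mathbb R^{t-1}\times\mathbb R^q\times\mathbb R$. There are $q+1$ *simplex columns*,
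$$\tau+z_1,\quad\dots,\quad\tau+z_q,\quad\tau-\sum_iz_i, \tag{2}$$
and $n_0$ *list columns*,
$$\gamma\,(g_j\cdot u+\eta\,h_j\cdot z-y\tau)\qquad(j\in[k],\ y\in Y_j). \tag{3}$$

Think of $\nu$, with $\tau=1$, as a normal vector to the selected columns. The forms (2) always sum to $q+1$. Their squares sum to $q+1$ if $z=0$, but to $(q+1)^2$ if $q$ of them vanish. To avoid the second outcome, a selection must use at least $t$ list columns.

The matrix $A_0$ has rank $k+1$. Indeed, if all the forms vanish, then (2) gives $\tau=0$ and $z=0$. Then (3) gives $Gu=0$, so $u=0$. Put
$$a=(q+1)^2,\qquad\Lambda=a\left\lceil\operatorname{tr}\big((A_0A_0^T)^{-1}\big)\right\rceil,\qquad \sigma=\sigma_{k+1}(A_0).$$
The trace is at least $\sigma^{-2}$, so $\Lambda\sigma\ge a$. Obtain $A$ by multiplying the first $k$ rows of $A_0$ by $\Lambda$. All of this takes polynomial time.

Under the correspondence $\omega=(u/\Lambda,z/\Lambda,\tau)$ we have
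$$\omega^TA=\nu^TA_0,\qquad\tau^2\le\|\omega\|^2\le\tau^2+\|\nu\|^2/\Lambda^2. \tag{4}$$

#### 4.2.2. The reduction for CRSSP-F

We use $K=A^TA$. Suppose the selected rows and columns of $K$ correspond to column submatrices $C_1$ and $C_2$ of $A$. Their intersection is $W=C_1^TC_2$.

If $W$ is nonsingular, then $C_1$ and $C_2$ span hyperplanes, with unit normals $\omega_1$ and $\omega_2$. The matrix $\mathrm{Id}-C_2W^{-1}C_1^T$ is the projection with range $\mathbb R\omega_1$ and kernel $\omega_2^\perp$. The residual of the selection is therefore
$$A^T(\mathrm{Id}-C_2W^{-1}C_1^T)A=\frac{(A^T\omega_1)(A^T\omega_2)^T}{\omega_1\cdot\omega_2}. \tag{5}$$

### 4.3. Analysis of the reduction

#### 4.3.1. Completeness

Suppose $Gu=y$ with $y_j\in Y_j$ for all $j$. Since $H(u,0)=y$, Cramer's rule gives $|u_i|\le k!L^k$. Select the $k$ list columns indexed by the pairs $(j,y_j)$. They are independent because $H$ is nonsingular, and their forms vanish at $\nu=(u,0,1)$.

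At this $\nu$, each form in (2) equals $1$. Each form in (3) has absolute value at most
$$\gamma\,(k\cdot k!L^{k+1}+L)\le\gamma/\eta=1/n_0.$$
Thus $\|\nu^TA_0\|^2\le q+2$. By (4), the corresponding $\omega$ is normal to the selected columns of $A$ and has norm at least $1$. The squared CSSP-F error is $\|\omega^TA\|^2/\|\omega\|^2\le q+2$.

Using the same indices for the rows and columns of $K$ gives error at most $q+2$, by (5).

#### 4.3.2. Soundness

Assume that we have a NO instance.

**Lemma 4.6.** *If $\nu=(u,z,\tau)$ is orthogonal to $k$ columns of $A_0$, then $\|\nu^TA_0\|^2\ge a\tau^2$.*

**Proof.** We may assume $\tau=1$. Suppose that $\|\nu^TA_0\|<q+1$. Then $|z_i|\le q+2\le3k$ for every $i$. Also, at most $q-1$ of the forms (2) vanish, since they sum to $q+1$.

Hence at least $k-q+1=t$ of the forms (3) vanish. No two of them have the same index $j$, because $\tau\neq0$. So there are a set $J$ of size $t$ and elements $y_j\in Y_j$ with
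$$y_j=g_j\cdot u+\eta\,h_j\cdot z\qquad(j\in J).$$

The vector $y$ is not in the column space of $G_J$. By Cramer's rule, the left kernel of $G_J$ has a basis of integer vectors with entries bounded by $k!L^k$ in absolute value. One of them, say $\lambda$, has $\lambda\cdot y\ne0$. Then
$$1\le|\lambda\cdot y|=\eta\Big|\sum_{j\in J}\lambda_j\,h_j\cdot z\Big|\le\eta\cdot k\cdot k!L^k\cdot kL\cdot3k=\tfrac34,$$
a contradiction. □

Select any $k$ columns $C$ of $A$, and let $\omega$ be a unit vector orthogonal to them. Combining (4), Lemma 4.6 and $\|\nu^TA_0\|\ge\sigma\|\nu\|$ gives
$$1\le\tau^2+\frac{\|\nu\|^2}{\Lambda^2}\le\Big(\frac1a+\frac1{a^2}\Big)\|\omega^TA\|^2.$$
Consequently,
$$\|A-CC^+A\|_2^2\ge\|\omega^TA\|^2\ge\frac{a^2}{a+1}>a-1=q(q+2). \tag{6}$$

Now select any $k$ rows and $k$ columns of $K$. If their intersection is nonsingular, then (5) and (6) show that the residual has spectral norm greater than $q(q+2)$. If it is singular, the approximation has rank less than $k$. Its spectral error is then at least
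$$\sigma_k(K)=\sigma_k(A)^2\ge(\Lambda\sigma)^2\ge a^2>q(q+2),$$
where $\sigma_k(A)\ge\Lambda\sigma$ follows by restricting to the first $k$ rows. The Frobenius norm dominates the spectral norm, so Proposition 4.4 is proved. □

### 4.4. Proofs of the lower bounds

By Proposition 4.4, an algorithm of ratio $\sqrt q$ for CSSP-F, or of ratio $q$ for CRSSP-F, distinguishes YES from NO instances. One compares its squared error, or its error, with $q(q+2)$.

**Proof of Theorem 1.1(b).** Suppose such an algorithm exists. Given a formula with $N_0$ clauses, apply Theorem 3.3 to obtain $\varphi$ with $N$ clauses.

Put $\psi(\ell)=(2\ell\,t(2^\ell))^3$. Fix $\ell_0$ so that, for $k\ge2^{\ell_0}$, the algorithm's guarantee and the admissibility inequalities hold and $t(k)\ge t_0$. Then $\psi(\ell+1)\le\psi(\ell)^2$ for $\ell\ge\ell_0$.

If $N<\psi(\ell_0)$, solve $\varphi$ by exhaustive search. Otherwise find the least $\ell\ge\ell_0$ with $\psi(\ell+1)>N$, and put $k=2^\ell$ and $t=t(k)$. Then
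$$(2\ell t)^3\le N<(2\ell t)^6\le t^{12+6/\delta}.$$
So Proposition 4.2 applies, and $t\ge N^c$ with $c=1/(12+6/\delta)$.

Choosing $k$ and applying Propositions 4.2 and 4.4 takes time $2^{O(N\log N/t)}$, which also bounds the length of the resulting matrix. Running the assumed algorithm decides $\varphi$ in time
$$2^{O(N\log N/t^\epsilon)}\le2^{O(N^{1-c\epsilon}\log N)}\le2^{O(N_0^{1-c\epsilon/2})}.$$
This contradicts Weak ETH. □

**Proof of Theorem 1.2.** Deciding whether a graph has an $h$-clique is W[1]-hard [12]. With $\kappa$ as in Proposition 4.3, find the least $k$ such that $\rho(k)\le\lfloor k/\kappa\rfloor$. Such a $k$ exists, is at least $\kappa$, and is a computable function of $h$. Propositions 4.3 and 4.4 give a parameterized reduction with $q=\lfloor k/\kappa\rfloor\ge\rho(k)$.

For constant $\rho$ we have $k=\lceil\rho\rceil\kappa$. The reduction then takes polynomial time, which gives NP-hardness. □

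## 5. Approximation algorithms

We need the method of [8,24] in a form that keeps the ratio of symmetric polynomials, as [16] does for columns. We include the proof.

**Lemma 5.1.** *If $\operatorname{rank}A\ge k$, one can select in polynomial time $k$ rows and $k$ columns with nonsingular intersection $W$ such that, for every $0\le p\le k$,*
$$\|A-CW^{-1}R\|_F^2\le(k+1)^2\,\frac{e_{k+1}(A)}{e_k(A)}\le\frac{(k+1)^2}{k+1-p}\operatorname{tail}_p(A).$$

**Proof.** For row and column sets $I,J$ of size $s$, let $M_r(I,J)$ be the sum of the squared $r\times r$ minors containing them. Let $X$ and $Y$ be diagonal, with entries $\alpha$ on $I$ and $\beta$ on $J$ respectively, and $1$ elsewhere. By the Cauchy–Binet formula, $M_r(I,J)$ is the coefficient of $\xi^r\alpha^s\beta^s$ in $\det(\mathrm{Id}+\xi XAYA^T)$. It can therefore be computed in polynomial time by interpolation. Counting gives
$$\sum_{i\notin I,\ j\notin J}M_r(I\cup\{i\},J\cup\{j\})=(r-s)^2M_r(I,J).$$

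Suppose $s<k$ and $M_k(I,J)>0$. Then some pair $(i,j)$ keeps $M_k$ positive and multiplies $M_{k+1}/M_k$ by at most $(k+1-s)^2/(k-s)^2$. Start with empty sets and make $k$ such choices. The factors multiply to $(k+1)^2$. At the end $M_k=(\det W)^2$, and $M_{k+1}/M_k$ is the squared Frobenius norm of the Schur complement of $W$. This is the squared error.

Finally, every set of $k+1$ indices has at least $k+1-p$ elements greater than $p$. Expanding the product therefore gives $e_k(A)\operatorname{tail}_p(A)\ge(k+1-p)e_{k+1}(A)$. □

**Proof of Theorem 1.1(a).** Write OPT for the optimal error.

*CSSP-F.* For each set $C_0$ of $t$ columns, form $A'=A-C_0C_0^+A$ and select $k-t$ columns of $A'$ by Theorem 3.2. Add the corresponding columns of $A$ to $C_0$, padding to size $k$ if needed. The squared error is at most $(k+1-t)\operatorname{tail}_{k-t}(A')$. Return the best selection found.

When $C_0$ is part of an optimal solution, the remaining $k-t$ optimal columns approximate $A'$ with error OPT. Thus $\operatorname{tail}_{k-t}(A')\le\mathrm{OPT}^2$, as required.

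*CRSSP-F.* If $t>(k+1)/4$, try all of the at most $(mn)^{4t}$ selections. If $\operatorname{rank}A<k$, choose an intersection $W$ of the same rank as $A$, which gives $CW^+R=A$.

Otherwise, return the best of the following candidates. The first is obtained by applying Lemma 5.1 to $A$. In addition, for every nonsingular $t\times t$ submatrix, apply the lemma with parameter $k-t$ to its Schur complement $A'$, which has rank at least $k-t$, and add back the $t$ rows and columns. Successive Schur complements compose, so this selection has the same error in $A$ as the smaller one has in $A'$.

If an optimal intersection is nonsingular, it contains a nonsingular $t\times t$ submatrix. For that submatrix $\operatorname{tail}_{k-t}(A')\le\mathrm{OPT}^2$, and the resulting candidate has ratio $k+1-t$.

If an optimal intersection is singular, then $\operatorname{tail}_{k-1}(A)\le\mathrm{OPT}^2$. By Lemma 5.1 with $p=k-1$, the first candidate has ratio at most
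$$(k+1)/\sqrt2\le\tfrac34(k+1)\le k+1-t.\qquad\square$$

## 6. Final remarks

The soundness analysis bounds the spectral norm, and the residuals in the completeness analysis have rank one. Hence Theorems 1.1(b) and 1.2 hold with the same factors in the spectral norm, a case raised in [7]. We do not claim matching algorithms in that norm.

Three questions remain open.

1. Theorem 1.1 gives polynomial time for bounded $t$ and, under Weak ETH, excludes it for $t=\lceil(\log k)^\delta\rceil$. It does not settle slower growth, such as $t=\log\log k$.
2. Theorem 1.2 does not decide whether fixed-parameter algorithms can improve on volume sampling by a constant factor.
3. Our matrices have entries of polynomial bit length but are very ill-conditioned. We do not know whether the same trade-off holds for well-conditioned inputs.
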